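\documentclass[12pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ola}{\overline{\lambda}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]

\title[Convergence Rates in Interactive Random Environment]{Sharp Convergence Rates for $M/M/1$ Queues\\ in Interactive Random Environment}
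\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study convergence to the weighted geometric stationary distribution for the $M/M/1$ queue in an interactive environment of Pang, Sarantsev, Belopolskaya and Suhov. Suppose that the traffic intensity stays away from one, and that the environment of the empty queue couples with tail $\alpha e^{-\gamma t}$. If this environment is reversible, we find the best possible exponential rate. In general we obtain a rate of order $\gamma^2$ as $\gamma\to0$, where the earlier bound is exponentially small in $1/\gamma$; this order is optimal over jump environments for each fixed $\alpha\ge1.01$. The $L^2$ versions of these bounds hold for unbounded environments which mix exponentially in $L^2$. We also let the traffic intensity approach one. If the stationary queue length has a doubling tail, then from suitable initial laws the total variation distance at time $t$ has the exact order of this tail at $\sqrt t$.
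\end{abstract}

\maketitle

\section{Introduction}

How fast does a queue reach its steady state when the queue and its environment drive each other? Let $N(t)\in\ZZ_+$ be the number of customers and $Z(t)\in D$ the state of the environment. We consider Markov processes $(N,Z)$ with generator
\begin{equation}\label{eq:gen}
\begin{split}
\cL f(n,z)&=\cM f(n,z)+\cA_nf(n,z),\\
\cM f(n,z)&=\lambda(z)\big(f(n+1,z)-f(n,z)\big)+1_{\{n\ne0\}}\mu(z)\big(f(n-1,z)-f(n,z)\big),
\end{split}
\end{equation}
where $\cA_n$ acts on $z$. Put $\rho=\lambda/\mu$. Pang, Sarantsev, Belopolskaya and Suhov \cite{PSBS} studied the \emph{multiplicative} model $\cA_n=\beta_n\rho^{-n}\cA$, where $\cA$ has invariant law $\nu$. They also studied jump models $\cA_n=\rho^{-n}\mathbf T_n$, where the rate matrices $\mathbf T_n$ share an invariant measure $\nu$. In both cases the stationary distribution is
\begin{equation}\label{eq:pi}
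\pi(\{n\},\dd z)=\Xi^{-1}\rho^n(z)\,\nu(\dd z).
\end{equation}

Their main convergence result \cite[Theorems 4.1 and 4.2]{PSBS} concerns bounded diffusive environments and jump environments. It assumes that $\lambda(z)\le\ola<\omu\le\mu(z)$, and that two copies of the $\cA_0$-process can be coupled in a time with tail at most $\alpha e^{-\gamma t}$. It gives an explicit exponential rate in total variation. The proof needs the two environments to meet within a single idle period, and so the rate is exponentially small in $\ola\ln\alpha/\gamma$. Unbounded environments and subgeometric rates are posed as open questions in \cite[Section 6]{PSBS}.

We first determine what these hypotheses really imply. Let
\[
K(\gamma)=\begin{cases}\gamma\,\dfrac{\omu-\ola-\gamma}{\omu-\gamma},&\gamma\le\omu-(\ola\omu)^{1/2},\\[8pt]
\big(\omu^{1/2}-\ola^{1/2}\big)^2,&\text{otherwise.}\end{cases}
\]
If $\cA_0$ is reversible, the process converges at rate $K(\gamma)$, whatever $\alpha$ is, and no larger rate holds for all such models. Without reversibility, it converges at a rate of at least
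\begin{equation}\label{eq:intro-rate}
\frac12K\Big(\frac{\gamma^2}{4(1+\ln\alpha)(\gamma+\ola\ln\alpha)}\Big).
\end{equation}
The square of $\gamma$ is unavoidable. For $\alpha\ge1.01$, the rate \eqref{eq:intro-rate} is optimal over finite jump environments, up to a factor depending on $\alpha$ alone. For $\ola=1$, $\omu=2$, $\alpha=2$ and $\gamma=0.01$, the rate in \cite{PSBS} is below $10^{-32}$, while \eqref{eq:intro-rate} exceeds $5\cdot10^{-6}$ and $K(\gamma)\approx 5\cdot10^{-3}$.

These bounds come from an $L^2$ theorem. It asks only that the $\cA_0$-process contract the variance at some time, and so it applies to unbounded environments. At the levels $n\ge1$ we use nothing but the invariance of $\rho^n\nu$.

We then drop the requirement that $\rho$ stay away from one. Assume the same variance contraction, with $\lambda$ bounded above and $\mu$ bounded below. If the essential supremum of $\rho$ is one, convergence from a fixed state is never exponential. If the tail $\pi(N\ge n)$ satisfies a doubling condition, as every power tail does, we prove that
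\begin{equation}\label{eq:intro-crit}
\norm{\xi P^t-\pi}_{\TV}\asymp\pi\big(N\ge\sqrt t\,\big),\qquad t\to\infty.
\end{equation}
Here the initial law $\xi$ has a bounded density and a lighter queue-length tail than $\pi$. Fixed initial states are covered in irreducible countable environments, and in diffusive ones under a heat kernel bound. The order in \eqref{eq:intro-crit} depends neither on the factors $\beta_n$ nor on reversibility.

\subsection{Literature review on convergence in interactive environments}
Explicit stationary laws for queueing networks interacting with an environment were found in \cite{GPSY}. The paper \cite{PSS} extends the construction and the coupling method of \cite{PSBS} to birth--death processes. It obtains exponential or polynomial upper bounds under conditions on the birth and death rates. In \cite{OKDK}, Lyapunov functions give criteria for exponential ergodicity of a different class of interactive single-server queues. The papers \cite{PSBS,PSS} are the closest to this one. We know of no earlier optimal rates for these models.

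Our tools have several precedents. Poincar\'e inequalities for reversible chains are assembled from those of their pieces in \cite{JSTV}. For non-reversible processes, dissipation is integrated over a time window in \cite{AAMN,EGHLM}; see \cite{EL} for an application to flows with autonomous random switching. Our key estimate, Lemma~\ref{lem:energy}, is of this type. Its proof compares a perturbed and an unperturbed evolution, as Haraux \cite{Haraux} did for damped wave equations. We pass from integrated to exponential decay by Datko's argument \cite{Datko}. The upper bound in \eqref{eq:intro-crit} uses the truncation idea behind weak Poincar\'e inequalities \cite{RW}.

\subsection{Notation}
We write $\nu(g)=\int g\,\dd\nu$ and $\norm{\xi}_{\TV}=\sup_B|\xi(B)|$. The transition kernel of $(N,Z)$ is $P^t$, and $d_t(x)=\norm{P^t(x,\cdot)-\pi}_{\TV}$. For $f$ on $\ZZ_+\times D$, we let $f_n=f(n,\cdot)$. A star denotes an $L^2$ adjoint. We write $F\asymp G$ if $F/G$ stays between two positive constants.

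\subsection{Organization of the paper}
Section~\ref{sec:model} describes the model and proves two basic estimates. Section~\ref{sec:exp} treats exponential rates and their optimality, and Section~\ref{sec:crit} treats traffic intensities approaching one. Three auxiliary lemmas are proved in Section~\ref{sec:app}. Section~\ref{sec:end} lists the remaining questions.

\section{$M/M/1$ queue in a general interactive environment}\label{sec:model}

\subsection{Construction of the joint Markov process}\label{sec:constr}
Let $D$ be a Polish space with a probability measure $\nu$, and let $\lambda,\mu:D\to(0,\infty)$ be measurable. The next two assumptions are in force throughout the paper.

\begin{asmp}\label{as:rates}
There are constants $\Lambda,\omu>0$ with $\lambda\le\Lambda$ and $\mu\ge\omu$. The function $\mu$ is locally bounded, $\rho=\lambda/\mu\le1$, and $\Xi:=\int_D(1-\rho)^{-1}\dd\nu<\infty$.
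\end{asmp}

\begin{asmp}\label{as:levels}
For each $n$, $\cA_n$ generates a nonexplosive c\`adl\`ag strong Markov process on $D$ whose semigroup $Q_n^t$ preserves the measure $\rho^n\nu$. We write $Q^t=Q_0^t$.
\end{asmp}

In the models of \cite{PSBS}, the time change by $\rho^{-n}$ is what turns the invariant measure $\nu$ into $\rho^n\nu$. The joint process is obtained by piecing out. While $N=n$, the component $Z$ follows $Q_n$, and $N$ jumps with intensities $\lambda(Z)$ and $1_{\{n\neq0\}}\mu(Z)$.

\begin{rmk}\label{rmk:trunc}
In the proofs we may assume that $\mu$ is bounded. Indeed, for $k\ge\omu$ multiply both $\lambda$ and $\mu$ by $1\wedge(k/\mu)$. This leaves $\rho$, $\pi$, $Q_n$, $\Lambda$ and $\omu$ unchanged. Retain each queue jump of the original process with probability $1\wedge(k/\mu(Z))$. The two processes then agree until the first discarded jump. There are finitely many queue jumps in $[0,t]$, because $\lambda\le\Lambda$. So the modified kernels converge to $P^t(x,\cdot)$ in total variation as $k\to\infty$. The constants in our theorems do not depend on $k$, and the estimates pass to the limit. For the $L^2$ estimates, take bounded functions first and then use density.
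\end{rmk}

Let $\eta=\Xi\pi$, and denote the norm and scalar product of $L^2(\eta)=\bigoplus_nL^2(\rho^n\nu)$ by $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$. The contraction semigroup $G^t=\bigoplus_nQ^t_n$ is strongly continuous, by right-continuity of paths. Its generator is $\cG=\bigoplus_n\cA_n$, where $\cA_n$ now means the $L^2$ generator. Since $\rho^n\lambda=\rho^{n+1}\mu$, the bounded operator $\cM$ is self-adjoint, with
\[
\cE(f,g):=-\langle f,\cM g\rangle=\sum_{n\ge0}\int_D\lambda\rho^n(f_{n+1}-f_n)(g_{n+1}-g_n)\,\dd\nu,\qquad\cE(f):=\cE(f,f).
\]

Fix $\Theta\ge\sup(\lambda+\mu)$. The joint process follows $G^t$ between the points of a Poisson process of rate $\Theta$, and applies the Markov kernel $I+\cM/\Theta$ at these points. Both operations preserve $\eta$, so $\pi$ is invariant. Expanding $P^t$ by the number of points gives the Dyson--Phillips series \cite[Section III.1]{EN}. Hence $P^t$ is the contraction semigroup on $L^2(\eta)$ generated by $\cG+\cM$, on the domain of $\cG$. Its adjoint is generated by $\cG^*+\cM$, and is also a Markov semigroup preserving $\pi$.

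\subsection{Two basic estimates}
Our mixing condition involves only the environment of the empty queue.

\begin{asmp}\label{as:mix}
There are $s>0$ and $\varepsilon\in(0,1]$ such that $\Var_\nu(Q^sg)\le(1-\varepsilon)\Var_\nu(g)$ for all $g\in L^2(\nu)$. We put
\[
\Gamma:=\frac{\varepsilon}{s(2+\Lambda s)}.
\]
\end{asmp}

\begin{lemma}\label{lem:energy}
Let $\mu$ be bounded and $f\in L^2(\eta)$. Let $u(t)=P^tf$ or $u(t)=P^{t*}f$, and put $w(t)=\norm{u(t)}^2$. Then
\begin{equation}\label{eq:E1}
\int_t^{t'}\cE(u(r))\,\dd r\le\frac{w(t)-w(t')}2,\qquad0\le t\le t'.
\end{equation}
Under Assumption~\ref{as:mix}, we also have
\begin{equation}\label{eq:E2}
\int_t^\infty\Var_\nu(u_0(r))\,\dd r\le\frac{w(t)}{2\Gamma},\qquad t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
We treat $P^t$. The proof for $P^{t*}$ is identical, since $Q^s$ and $Q^{s*}$ have the same norm on centered functions. By density, assume that $f$ is in the domain of $\cG$. The quadratic form $\cD(g)=-\nu(g\cA_0g)$ is nonnegative on the domain of $\cA_0$, so its square root is a seminorm. Each $\cA_n$ is dissipative, and therefore
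\begin{equation}\label{eq:diss}
-\tfrac12w'(t)\ge\cE(u(t))+\cD(u_0(t)).
\end{equation}
This gives \eqref{eq:E1}.

At level zero, the equation $u'=(\cG+\cM)u$ reads
\[
u_0'=\cA_0u_0+F,\qquad F:=\lambda(u_1-u_0),\qquad\norm{F}_{L^2(\nu)}^2\le\Lambda\cE(u).
\]
Let $g(t)=Q^tf_0$ and $v=u_0-g$. Then $v'=\cA_0v+F$ and $v(0)=0$. By Duhamel's formula, $\norm{v(t)}_{L^2(\nu)}\le\int_0^t\norm{F}_{L^2(\nu)}$. Multiplying the equation for $v$ by $v$ and integrating, we get
\[
\int_0^s\cD(v)\le\int_0^s\nu(vF)\le\frac12\Big(\int_0^s\norm{F}_{L^2(\nu)}\Big)^2\le\frac{\Lambda s}2\int_0^s\cE(u).
\]
On the other hand, $2\int_0^s\cD(g)=\Var_\nu(f_0)-\Var_\nu(Q^sf_0)\ge\varepsilon\Var_\nu(f_0)$. Apply the triangle inequality to $g=u_0-v$, then the Cauchy--Schwarz inequality and \eqref{eq:diss}:
\[
\frac\varepsilon2\Var_\nu(f_0)\le\bigg[\Big(\int_0^s\cD(u_0)\Big)^{1/2}+\Big(\frac{\Lambda s}2\int_0^s\cE(u)\Big)^{1/2}\bigg]^2\le\Big(1+\frac{\Lambda s}2\Big)\frac{w(0)-w(s)}2.
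\]
With $u(r)$ in place of $f$, this says that $\Var_\nu(u_0(r))\le(w(r)-w(r+s))/(2s\Gamma)$. Now \eqref{eq:E2} follows, because
\[
\int_t^\infty\big(w(r)-w(r+s)\big)\,\dd r\le\int_t^{t+s}w(r)\,\dd r\le sw(t).\qedhere
\]
\end{proof}

The second estimate is a discrete Hardy inequality with a boundary term.

\begin{lemma}\label{lem:hardy}
Let $0<\rho<1$ and $0\le y<1$. If $S=\sum_{n\ge0}\rho^nb_n^2<\infty$, then
\[
\sum_{n\ge0}\rho^{n+1}(b_{n+1}-b_n)^2+yb_0^2\ge y\Big(1-\frac{\rho}{1-y}\Big)S.
\]
\end{lemma}

\begin{proof}
Since $2b_nb_{n+1}\le(1-y)b_{n+1}^2+b_n^2/(1-y)$, we have $(b_{n+1}-b_n)^2\ge yb_{n+1}^2-\frac y{1-y}b_n^2$. Multiply by $\rho^{n+1}$ and sum over $n$.
\end{proof}

\section{Optimal rates of exponential convergence}\label{sec:exp}

\subsection{A brief summary of results and methods}
Lemma~\ref{lem:hardy} bounds the variance of a function by its queue energy $\cE$ and its variance at level zero. Lemma~\ref{lem:energy} controls the time integrals of both. Together they give convergence in $L^2$. To start from a fixed state we still use one idle period, but only to smooth the law of $Z$. An arbitrarily short period is enough for this, so nothing is lost in the exponent.

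\subsection{Main statements}
\begin{asmp}\label{as:rho}
There is a constant $\orho<1$ such that $\rho(z)\le\orho$ for all $z\in D$.
\end{asmp}

This holds if $\lambda\le\ola<\omu\le\mu$, with $\orho=\ola/\omu$ and $\Lambda=\ola$. It also allows the ranges of $\lambda$ and $\mu$ to overlap. Let $\gamma_c=\omu(1-\orho^{1/2})$, and define
\[
K(a)=a\Big(1-\frac{\orho\,\omu}{\omu-a}\Big)\quad(0\le a\le\gamma_c),\qquad K(a)=\omu(1-\orho^{1/2})^2\quad(a\ge\gamma_c).
\]
The function $K$ is continuous, nondecreasing and concave, and $K(0)=0$. Thus $K(ka)\le kK(a)$ for $k\ge1$. We also put
\[
\widehat K(b)=\max_{a>0}\frac{K(a)}{1+a/b}\ge\frac12K(b),\qquad b>0.
\]
For $0<a\le\gamma_c$, let $c=c(a)=\omu/(\omu-a)\in(1,\orho^{-1/2}]$. Then $K(a)=a-\orho\,\omu(c-1)$, and
\begin{equation}\label{eq:lyap}
\cM c^n=-\mu(z)(c-1)\big(c^{-1}-\rho(z)\big)c^n\le-K(a)c^n,\qquad n\ge1,
\end{equation}
with equality if $\mu(z)=\omu$ and $\rho(z)=\orho$.

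\begin{thm}\label{thm:L2}
Let Assumption~\ref{as:rho} hold, and let $f\in L^2(\pi)$ satisfy $\pi(f)=0$.

\textup{(a)} If $\gamma>0$ and $\Var_\nu(Q^tg)\le e^{-2\gamma t}\Var_\nu(g)$ for all $g\in L^2(\nu)$ and $t\ge0$, then
\[
\norm{P^tf}\le e^{-K(\gamma)t}\norm{f},\qquad t\ge0.
\]

\textup{(b)} Under Assumption~\ref{as:mix},
\[
\norm{P^tf}\le e^{1/2-\widehat K(\Gamma)t}\norm f,\qquad t\ge0.
\]
\end{thm}

The coupling hypothesis of \cite{PSBS} implies the following condition.

\begin{asmp}\label{as:TV}
There are $\alpha>1$ and $\gamma>0$ such that $\norm{Q^t(z,\cdot)-Q^t(z',\cdot)}_{\TV}\le\alpha e^{-\gamma t}$ for all $z,z'\in D$ and $t\ge0$.
\end{asmp}

By a \emph{reflected jump-diffusion} we mean a process as in \cite[Section 3.1]{PSBS}. Its state space $D\subseteq\mathbb R^d$ is the closure of a connected open set, and is a finite intersection of $C^2$ domains. The drift and the uniformly elliptic diffusion matrix $\Sigma$ are continuous. The jump measures $\varpi(z,\cdot)$ are finite and weakly continuous in $z$. The reflected stochastic equation has a unique weak solution, which is a Feller process.

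\begin{thm}\label{thm:TV}
Let Assumptions~\ref{as:rho} and~\ref{as:TV} hold. Put
\[
\varkappa=\widehat K(\gamma_*),\qquad\gamma_*=\frac{\gamma^2}{4(1+\ln\alpha)(\gamma+\Lambda\ln\alpha)}.
\]
If $Q$ is reversible with respect to $\nu$, put $\varkappa=K(\gamma)$ instead.

\textup{(a)} Suppose that $Q$ is a reflected jump-diffusion in a bounded domain, or an irreducible finite chain. Let $c=c(a)$, where $a\in(0,\gamma_c]$ solves $K(a)=\varkappa$. Then there is a constant $C$ such that
\[
\norm{P^t((n,z),\cdot)-\pi}_{\TV}\le Cc^ne^{-\varkappa t}\qquad\text{for all }n,\ z,\ t.
\]

\textup{(b)} Suppose that $Q$ is an irreducible countable chain. Then $d_t(x)\le\pi(\{x\})^{-1/2}e^{-\varkappa t}$ for all $x$ and $t$.
\end{thm}

To state optimality, fix $0<\ola<\omu$, $\alpha>1$ and $\gamma>0$, and let $\orho=\ola/\omu$ and $\Lambda=\ola$. Let $\mathcal C$ be the class of models with finite $D$ and irreducible $\cA_n$ which satisfy $\lambda\le\ola$, $\mu\ge\omu$ and Assumption~\ref{as:TV}. The \emph{exponent} of a model is $\inf_x\liminf_{t\to\infty}(-t^{-1}\ln d_t(x))$.

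\begin{thm}\label{thm:opt}
\textup{(a)} The infimum of the exponents of the models in $\mathcal C$ with reversible $Q$ equals $K(\gamma)$. It is approached by multiplicative models.

\textup{(b)} Let $\alpha\ge1.01$ and $\gamma_1=\gamma^2/(\gamma+\ola)$. The infimum $\varkappa_{\min}$ of the exponents of all models in $\mathcal C$ satisfies
\[
\frac{K(\gamma_1)}{8(1+\ln\alpha)^2}\le\varkappa_{\min}\le CK(\gamma_1),
\]
where $C$ is an absolute constant.
\end{thm}

The examples in the proof satisfy the coupling hypothesis of \cite{PSBS} itself.

\begin{rmk}
The rates in \cite[Theorem 4.1]{PSBS} have the form $(1-\epsilon)m(c)$, with $m(c)=\ola+\omu-\ola c-\omu/c$. They are subject to $(c\theta)^{1-\epsilon}<(1-q)^{-\epsilon}$, where $\epsilon\in(0,1)$, $\theta\ge1$ bounds a moment generating function, and $q=\alpha^{-\ola/\gamma}\gamma/(\ola+\gamma)$. Since $m(c)\le(\omu-\ola)\ln c$, these rates are less than $(\omu-\ola)\ln\frac1{1-q}$. This gives the comparison made in the Introduction. For infinite countable $D$, our prefactor depends on $z$, whereas the one in \cite{PSBS} does not.
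\end{rmk}

\subsection{On the assumptions}
The following three lemmas are proved in the Appendix. The first is standard.

\begin{lemma}\label{lem:TVL2}
Under Assumption~\ref{as:TV}, $\Var_\nu(Q^tg)\le\alpha e^{-\gamma t}\Var_\nu(g)$ for all $g\in L^2(\nu)$. If $Q$ is reversible, the factor $\alpha e^{-\gamma t}$ can be replaced by $e^{-2\gamma t}$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
If $Q$ is a reflected jump-diffusion in a bounded domain, then $Q$ is strong Feller, and for each $r>0$,
\begin{equation}\label{eq:uac}
\sup_{z\in D}Q^r(z,B)\to0\quad\text{as}\quad\nu(B)\to0.
\end{equation}
\end{lemma}

Theorem~\ref{thm:L2} gives total variation bounds for every initial law with a density in $L^2(\pi)$. The third lemma gives a way to reach fixed initial states without compactness or Assumption~\ref{as:rho}.

\begin{lemma}\label{lem:heat}
Let $\mu$ be bounded. Suppose there are $b\ge0$, a measurable $V:D\to[1,\infty)$ and finite constants $C_n$ such that, for all $n$, $z$ and $r\in(0,1]$,
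\begin{equation}\label{eq:heat}
Q_n^rV\le C_nV,\qquad Q_n^r(z,\cdot)\le C_nr^{-b}V(z)\,\rho^n\nu.
\end{equation}
Then for every $x$ there is $M(x)<\infty$ with $P^1(x,\cdot)\le M(x)\pi$.
\end{lemma}

\begin{exm}
\emph{(An unbounded diffusive service rate.)} Let $\lambda=1$ and $\mu(z)=z$ on $D=[\mu_0,\infty)$, with $\mu_0>1$. Take the multiplicative model with $\beta_0=1$, where $\cA$ generates a reflected Brownian motion with drift $-\theta<0$ and unit variance. This process is reversible, with the well-known spectral gap $\theta^2/2$, but it violates Assumption~\ref{as:TV}. Theorem~\ref{thm:L2}(a) gives the $L^2$ rate $K(\theta^2/2)$, with $\omu=\mu_0$ and $\orho=1/\mu_0$, for all positive $\beta_1,\beta_2,\ldots$
\end{exm}

\subsection{Proof of Theorem~\ref{thm:L2}}
Let $u(t)=P^tf$ and $w=\norm{u}^2$.

\smallskip
\emph{Step 1.} Fix $a>0$. For $\nu$-almost every $z$, apply Lemma~\ref{lem:hardy} with $b_n=u_n(z)-\nu(u_0)$ and $y=(a\wedge\gamma_c)/\omu$. Multiply by $\omu$, use $\omu\rho^{n+1}\le\lambda\rho^n$ and $\rho\le\orho$, and integrate against $\nu$. Since $\pi(u)=0$, we obtain
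\begin{equation}\label{eq:coercive}
K(a)w\le K(a)\norm{u-\nu(u_0)}^2\le\cE(u)+a\Var_\nu(u_0).
\end{equation}

\emph{Step 2.} In case (a), differentiating the hypothesis at $t=0$ gives $\cD(g)\ge\gamma\Var_\nu(g)$. For $f$ in the domain of $\cG$, \eqref{eq:diss} and \eqref{eq:coercive} yield $w'\le-2K(\gamma)w$. Part (a) follows by density.

\smallskip
\emph{Step 3.} In case (b), let $\varkappa=\widehat K(\Gamma)$ and $U(t)=\int_t^\infty w$. Integrate \eqref{eq:coercive}, apply Lemma~\ref{lem:energy}, and optimize over $a$. This gives $U(t)\le w(t)/(2\varkappa)$. Thus $U'\le-2\varkappa U$ and $U(t)\le e^{-2\varkappa t}w(0)/(2\varkappa)$. As $w$ is nonincreasing,
\[
w\big(t+(2\varkappa)^{-1}\big)\le2\varkappa U(t)\le e^{-2\varkappa t}w(0).
\]
Hence $w(t)\le e^{1-2\varkappa t}w(0)$ for all $t\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:TV}}
\emph{Step 1.} By Lemma~\ref{lem:TVL2}, Assumption~\ref{as:mix} holds with $s=2\gamma^{-1}\ln\alpha$ and $\varepsilon=1-1/\alpha$. Since $\varepsilon\ge\ln\alpha/(1+\ln\alpha)$, we have $\Gamma\ge\gamma_*$. In the reversible case, the same lemma gives the hypothesis of Theorem~\ref{thm:L2}(a). An indicator has standard deviation at most $1/2$, so in both cases
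\begin{equation}\label{eq:ind}
\norm{P^t1_B-\pi(B)}_{L^2(\pi)}\le e^{-\varkappa t}\qquad\text{for all measurable }B.
\end{equation}
This proves (b).

\smallskip
\emph{Step 2.} Let $\tau$ be the hitting time of $0$ by $N$. By \eqref{eq:lyap}, $e^{\varkappa(t\wedge\tau)}c^{N(t\wedge\tau)}$ is a nonnegative local supermartingale. So $\EE_{(n,z)}e^{\varkappa\tau}\le c^n$. Fix $T>0$ and put
\[
W=1\vee\sup_{t\le T,\,z\in D}e^{\varkappa t}d_t(0,z)<\infty.
\]
Use the strong Markov property on $\{\tau\le t\}$, and the bound $1\le We^{\varkappa(\tau-t)}$ on $\{\tau>t\}$. We get
\begin{equation}\label{eq:W}
d_t(n,z)\le Wc^ne^{-\varkappa t},\qquad t\le T.
\end{equation}
It remains to bound $W$ independently of $T$.

\smallskip
\emph{Step 3.} Choose $r>0$ with $(c\Lambda+1)re^{\varkappa r}\le1/2$. Property \eqref{eq:uac} holds by Lemma~\ref{lem:smooth}, or trivially in the finite case. The density of $Q^r(z,\cdot)$ exceeds $k$ only on a set of $\nu$-measure at most $1/k$. So there is $k$, independent of $z$, such that $Q^r(z,\cdot)$ is the sum of a measure at most $k\nu$ and a measure of mass at most $r$.

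Start from $(0,z)$, and let $r\le t\le T$. With probability at most $\Lambda r$ there is an arrival by time $r$. By \eqref{eq:W}, applied at the first arrival, this event contributes at most $\Lambda rcWe^{-\varkappa(t-r)}$ to $d_t(0,z)$. On the complementary event, $N(r)=0$ and the subprobability law of $Z(r)$ is at most $Q^r(z,\cdot)$. Split this law as above. The part of mass at most $r$ contributes at most $rWe^{-\varkappa(t-r)}$. The other part is at most $k\Xi\pi$, and by \eqref{eq:ind} it contributes at most $k\Xi e^{-\varkappa(t-r)}$.

For $t<r$ use $d_t\le1$. Altogether, $W\le W/2+(1+k\Xi)e^{\varkappa r}$. Thus (a) holds with $C=2(1+k\Xi)e^{\varkappa r}$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}
The lower bounds follow from Theorem~\ref{thm:TV}, since $\gamma_*\ge\gamma_1/(4(1+\ln\alpha)^2)$. For the upper bounds we construct models with $\lambda\equiv\ola$, $\mu\equiv\omu$ and uniform $\nu$.

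\smallskip
\emph{Step 1: a reversible example.} Let $D=\{-1,1\}$. The environment is resampled uniformly at rate $\gamma$ when $N=0$, and at rate $\epsilon>0$ when $N\ge1$. This model is multiplicative, and $Q$ couples in an exponential time of rate $\gamma$. If $I_t$ is the idle time in $[0,t]$, then
\[
2d_t(0,1)\ge\EE_{(0,1)}Z(t)\ge e^{-\epsilon t}\,\EE_0\big[e^{-\gamma I_t};N(t)=0\big]=e^{-\epsilon t}\langle1_{\{0\}},e^{-tH}1_{\{0\}}\rangle.
\]
Here $H=\gamma1_{\{0\}}-\cM$ is a bounded self-adjoint operator on $\ell^2(\orho^{\,n})$. It is tridiagonal with nonzero off-diagonal entries, so $1_{\{0\}}$ is a cyclic vector. The scalar product above therefore decays with exponent $\inf\operatorname{spec}H$.

For $0<a<\gamma_c$ and $\phi(n)=c(a)^n$, we have $H\phi=K(a)\phi+(\gamma-a)1_{\{0\}}$. The Rayleigh quotient of $\phi$ is $K(a)+(\gamma-a)(1-\orho c(a)^2)$, which tends to $K(\gamma)$ as $a\uparrow\gamma\wedge\gamma_c$. So the exponent of the model is at most $K(\gamma)+\epsilon$. This proves (a).

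\smallskip
\emph{Step 2: reduction to slow environments.} Let $A=1700$. We may assume that
\begin{equation}\label{eq:slow}
A\gamma\le\ola/4,\qquad4A^2\gamma^2/\ola<\gamma_c.
\end{equation}
Indeed, if the first inequality fails, then $\gamma\le(1+4A)\gamma_1$. If only the second fails, then $\gamma_c\le8A^2\gamma_1$. In either case $K(\gamma)\le8A^2K(\gamma_1)$, and (b) follows from (a).

\smallskip
\emph{Step 3: a persistent walk.} We use a walk of the kind studied in \cite{DHN}, and let the busy periods destroy its persistence. Put $\delta=e^{-2}/16$, and define $s$ by $e^{-2\gamma s}=1-\delta$. Take an odd $\ell\ge3$, and let $e^{i\vartheta}$ be the $\ell$-th root of unity with the smallest positive argument, so $\vartheta\le7/\ell$. Put
\[
v=\frac\ell s\sin\vartheta\in(0,A\gamma],\qquad\epsilon_\ell=\frac\ell s(1-\cos\vartheta).
\]
The bound on $v$ holds because $7/s\le14\gamma/\delta$. Note that $\epsilon_\ell\to0$ as $\ell\to\infty$.

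Let $D=(\ZZ/\ell\ZZ)\times\{-1,1\}$, with points $(j,\sigma)$. When $N=0$, the position $j$ moves to $j+\sigma$ at rate $\ell/s$, and $\sigma$ is resampled uniformly at rate $1/s$. When $N\ge1$, the position is resampled uniformly at rate $\epsilon_\ell$, and $\sigma$ at a rate $R>0$ chosen in Step 4. All these chains are irreducible and preserve the uniform law.

We check the coupling hypothesis for $Q$. With probability $e^{-2}/4$, there is exactly one resampling in $[0,s]$, with outcome $1$, and exactly one in $[s,2s]$, with outcome $-1$. Condition on this event and on the path up to time $s$. The number $J$ of steps in $[s,2s]$ is Poisson with mean and median $\ell$, so $J\ge\ell$ with probability at least $1/2$. Given $J$, the number $J'$ of these steps before the resampling is uniform on $\{0,\ldots,J\}$. As $\ell$ is odd, for $J\ge\ell$ the displacement $2J'-J$ takes each value modulo $\ell$ with probability at least $1/(2\ell)$. Hence
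\[
Q^{2s}(z,\{(j,-1)\})\ge\delta/\ell\qquad\text{for all }z\text{ and }j.
\]
Two copies can thus be coupled with probability at least $\delta$ in each period of length $2s$. The coupling time has tail at most $(1-\delta)^{-1}e^{-\gamma t}\le1.01e^{-\gamma t}$, and the model belongs to $\mathcal C$.

\smallskip
\emph{Step 4: a slow eigenfunction.} Let $a_1=4v^2/\ola$. By \eqref{eq:slow}, $a_1<\gamma_c$ and $K(a_1)\le a_1\le\ola/4$. The intermediate value theorem gives $a\in(0,a_1]$ with
\begin{equation}\label{eq:root}
a\big(s^{-1}+\ola/2-K(a)\big)=v^2.
\end{equation}
Put $c=c(a)$, $R=\omu-\ola/2+K(a)$, and
\[
f(n,j,\sigma)=e^{i\vartheta j}\Big(c^n+i\sigma\,\frac av\,2^{-n}\Big).
\]
We claim that $(\cL+\epsilon_\ell)f=-K(a)f$. For $n\ge1$, this follows from \eqref{eq:lyap}, the identity $\cM2^{-n}=(\omu-\ola/2)2^{-n}$, and the choice of $R$. For $n=0$, the motion of $j$ multiplies $f$ by $-\epsilon_\ell+i\sigma v$. So the claim amounts to
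\[
\ola(c-1)-a=-K(a),\qquad v-\big(s^{-1}+\ola/2\big)\frac av=-K(a)\frac av.
\]
The first identity is the formula for $K(a)$, and the second is \eqref{eq:root}.

The generator is bounded, $\pi(f)=0$, and $f\in L^2(\pi)$ because $\orho c^2<1$. Also $P^t(x,\cdot)\le\pi/\pi(\{x\})$ by invariance. The Cauchy--Schwarz inequality now gives
\[
|f(x)|^2e^{-2(K(a)+\epsilon_\ell)t}=|P^tf(x)-\pi(f)|^2\le2d_t(x)\big(1+\pi(\{x\})^{-1}\big)\pi(|f|^2).
\]
The exponent is therefore at most $2K(a)+2\epsilon_\ell$. By \eqref{eq:slow}, $a\le4A^2\gamma^2/\ola\le8A^2\gamma_1$. Letting $\ell\to\infty$ proves (b), with $C=16A^2$. \qed

\section{Subgeometric convergence near critical traffic}\label{sec:crit}

\subsection{Main statement}
We no longer impose Assumption~\ref{as:rho}. Define
\[
p(y)=\int\rho^y\,\dd\pi\quad(y\ge0),\qquad\Phi(h)=\pi(\rho>1-h),\qquad C_*=\frac2{\omu}+\frac1\Gamma.
\]
The function $p$ is positive and decreasing, and $p(n)=\pi(N\ge n)$ for $n\in\ZZ_+$.

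\begin{thm}\label{thm:crit}
Let Assumption~\ref{as:mix} hold, and let $\xi$ be a probability measure with $\xi\le M\pi$.

\textup{(a)} For all $h\in(0,1]$ and $t\ge0$,
\[
\norm{\xi P^t-\pi}_{\TV}\le M\big(7\Phi(h)+e^{1-h^2t/(6C_*)}\big).
\]

\textup{(b)} Suppose that $p(y)\le Lp(2y)$ for some $L$ and all $y\ge0$. Then there is a constant $C$, independent of $\xi$, such that $\norm{\xi P^t-\pi}_{\TV}\le CMp(\sqrt t)$ for all $t$. If in addition $\xi(N>n)=o(p(n))$, then
\[
\norm{\xi P^t-\pi}_{\TV}\asymp p(\sqrt t),\qquad t\to\infty.
\]

\textup{(c)} If the $\nu$-essential supremum of $\rho$ is $1$, then $t^{-1}\ln d_t(x)\to0$ for every $x$.
\end{thm}

\begin{rmk}\label{rmk:point}
Under the doubling condition, (b) gives $d_t(x)\asymp p(\sqrt t)$ whenever $\pi(\{x\})>0$. Under the hypotheses of Lemma~\ref{lem:heat}, it gives the same for every $x$. Indeed, take $\xi=P^1(x,\cdot)$. Its queue-length tail is at most a shifted Poisson tail, while doubling bounds $p(n)$ below by a power of $n$.
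\end{rmk}

\begin{exm}
\emph{(Power tails.)} Suppose that $\nu(1-\rho\le h)\asymp h^b$ as $h\downarrow0$, with $b>1$. The $Z$-marginal of $\pi$ is proportional to $(1-\rho)^{-1}\nu$. Summing over dyadic ranges of $1-\rho$ gives $\Phi(h)\asymp h^{b-1}$ and $p(y)\asymp y^{1-b}$. The exact order in (b) is then $t^{-(b-1)/2}$.
\end{exm}

\begin{exm}
\emph{(A diffusive arrival rate with one critical point.)} Let $\cA$ generate normally reflected Brownian motion in the unit ball of $\mathbb R^d$, $d\ge3$. Take the multiplicative model with $\mu=1$, $\lambda(z)=1-|z|^2/2$ and any positive $\beta_n$. Assumption~\ref{as:mix} follows from the Poincar\'e inequality in the ball, and the preceding example applies with $b=d/2$. Each $Q_n$ is symmetric with respect to a measure comparable to Lebesgue measure, and its Dirichlet form is a multiple of $\int|\nabla g|^2$. The Sobolev inequality gives \eqref{eq:heat} with $V=1$ and exponent $d/2$ for almost every $z$ \cite[Section 2.4]{Davies}. The strong Feller property extends it to every $z$. Hence $d_t(x)\asymp t^{-(d-2)/4}$ for every initial state $x$.
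\end{exm}

\subsection{Proof of Theorem~\ref{thm:crit}}
\emph{Step 1: a recursion.} Let $\omega(t)$ be the supremum of $\pi((P^tf)^2)$ and $\pi((P^{t*}f)^2)$ over all $f$ with $|f|\le1$ and $\pi(f)=0$. Then $\omega$ is nonincreasing and $\omega\le1$. For such an $f$, take $u$ and $w$ as in Lemma~\ref{lem:energy}. On $\{\rho>1-h\}$ use $|u-\nu(u_0)|\le2$. On $\{\rho\le1-h\}$ use Lemma~\ref{lem:hardy} with $y=h/2$, for which $y(1-\rho/(1-y))\ge h^2/4$. We obtain
\[
w\le\norm{u-\nu(u_0)}^2\le4\Xi\Phi(h)+\frac4{h^2}\Big(\frac{\cE(u)}{\omu}+\frac h2\Var_\nu(u_0)\Big).
\]
Average over $[t,t+r]$, and use Lemma~\ref{lem:energy} and the monotonicity of $w$. This gives
\begin{equation}\label{eq:rec}
\omega(t+r)\le4\Phi(h)+\frac{C_*}{h^2r}\,\omega(t),\qquad r>0.
\end{equation}

\emph{Step 2: upper bounds.} Let $g=\dd\xi/\dd\pi$, so that $|g-1|\le M$. We split the time between the semigroup and its adjoint:
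\begin{equation}\label{eq:split}
|\xi P^t(B)-\pi(B)|=\Big|\pi\Big(P^{(t/2)*}(g-1)\cdot P^{t/2}\big(1_B-\pi(B)\big)\Big)\Big|\le M\omega(t/2).
\end{equation}
Iterating \eqref{eq:rec} with $r=eC_*/h^2$ gives $\omega(kr)\le7\Phi(h)+e^{-k}$ for $k\in\ZZ_+$. Since $2e<6$, this proves (a).

Now assume doubling. For $h\le1/2$ we have $(1-h)^{1/h}\ge1/4$, so $\Phi(h)\le4p(1/h)$. Let $A=(2LC_*)^{1/2}$ and $t\ge4A^2$. Apply \eqref{eq:rec} with $r=t$ and $h=A/\sqrt t$:
\[
\omega(4t)\le\omega(2t)\le16p(\sqrt t/A)+\frac{\omega(t)}{2L}.
\]
Divide by $p(2\sqrt t)\ge p(\sqrt t)/L$. The function $\chi(t)=\omega(t)/p(\sqrt t)$ satisfies $\chi(4t)\le C'+\chi(t)/2$, where $C'$ depends only on $A$ and $L$. It is bounded on $[0,16A^2]$, and hence everywhere. By \eqref{eq:split} and doubling, the upper bound in (b) follows.

\smallskip
\emph{Step 3: the stationary queue moves at most diffusively.} We show that every bounded function $\psi$ of $n$ alone satisfies
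\begin{equation}\label{eq:LZ}
\EE_\pi\big(\psi(N(t))-\psi(N(0))\big)^2\le2t\,\Xi^{-1}\cE(\psi).
\end{equation}
This inequality is classical for reversible processes. Here it survives because $G^t\psi=G^{t*}\psi=\psi$. Let $u(t)=P^t\psi$ and $b(t)=\langle\psi,\psi-u(t)\rangle$. The left side of \eqref{eq:LZ} equals $2b(t)/\Xi$. Since $\cG\psi=\cG^*\psi=0$, we have $b(t)=\int_0^t\cE(\psi,u)$. By \eqref{eq:E1},
\[
2\int_0^t\cE(u)\le\norm\psi^2-\norm{u(t)}^2=2b(t)-\norm{\psi-u(t)}^2\le2b(t).
\]
The Cauchy--Schwarz inequality gives $b(t)^2\le t\cE(\psi)b(t)$, which proves \eqref{eq:LZ}.

\smallskip
\emph{Step 4: the lower bound.} Let $\psi(k)=1\wedge((k-n)^+/n)$. Then $\Xi^{-1}\cE(\psi)\le\Lambda n^{-2}p(n)$. On the event $\{N(0)\le n,\ N(t)\ge2n\}$, the increment of $\psi$ equals $1$. So \eqref{eq:LZ} and $\xi\le M\pi$ imply
\[
\xi P^t(N\ge2n)\le\xi(N>n)+2M\Lambda tn^{-2}p(n).
\]
Take $n=\lceil(8LM\Lambda t)^{1/2}\rceil$. The last term is at most $p(2n)/4$, and so is the first when $t$ is large. As $\pi(N\ge2n)=p(2n)$, we get $\norm{\xi P^t-\pi}_{\TV}\ge p(2n)/2$. By doubling, this is at least a constant times $p(\sqrt t)$. Part (b) is proved.

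\smallskip
\emph{Step 5: part \textup{(c)}.} Start from $x=(n,z)$, and let $k=n+\lceil3\Lambda t\rceil$. The number of arrivals in $[0,t]$ is dominated by a Poisson variable with mean $\Lambda t$. By Chernoff's bound, $d_t(x)\ge p(k)-e^{-\Lambda t}$. Finally, $p(k)^{1/k}$ tends to the essential supremum of $\rho$, which is $1$. \qed

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:TVL2}}
Let $\osc$ denote the essential oscillation, and put $S=Q^{t*}Q^t$. The operator $Q^t$ multiplies $\osc$ by at most $\alpha e^{-\gamma t}$, and the Markov operator $Q^{t*}$ does not increase it. Let $g$ be bounded, with $\nu(g)=0$ and $\nu(g^2)=1$. Jensen's inequality for the spectral measure of the nonnegative operator $S$ gives
\[
\Var_\nu(Q^tg)^k=\nu(gSg)^k\le\nu(gS^kg)\le\osc(S^kg)\le(\alpha e^{-\gamma t})^k\osc(g).
\]
In the reversible case $S^k=Q^{2kt}$, and the last bound improves to $\alpha e^{-2\gamma kt}\osc(g)$. Take $k$-th roots, let $k\to\infty$, and conclude by density. \qed

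\subsection{Proof of Lemma~\ref{lem:smooth}}
Let $Y$ be the process with semigroup $Q$. Locally, each face of $\partial D$ lies in the zero set of a $C^2$ function $\phi$ with $\nabla\phi\neq0$. The occupation times formula for the semimartingale $\phi(Y)$ gives
\[
\int_0^\infty1_{\{\phi(Y(t))=0\}}\,(\Sigma\nabla\phi\cdot\nabla\phi)(Y(t))\,\dd t=0.
\]
By ellipticity, for each $z$ we have $Q^t(z,\partial D)=0$ for almost every $t$. In particular, $\nu(\partial D)=0$.

Extend the drift and $\Sigma$ to $\mathbb R^d$, keeping them bounded and continuous and keeping $\Sigma$ uniformly elliptic. The resulting martingale problem is well posed, and its semigroup $\widetilde Q$ is strong Feller \cite[Section 7.2]{SV}. Before its first jump or visit to $\partial D$, the process $Y$ is this diffusion killed at the bounded rate $\varpi(\cdot,D)$. Therefore $\norm{Q^\epsilon(z,\cdot)-\widetilde Q^\epsilon(z,\cdot)}_{\TV}\to0$ as $\epsilon\downarrow0$, locally uniformly in the interior of $D$.

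Let $g$ be bounded and measurable. Then $Q^rg=Q^\epsilon(Q^{r-\epsilon}g)$ is a locally uniform limit of continuous functions in the interior. So it is continuous there, for every $r>0$. Given any $z\in D$, choose $\epsilon\in(0,r)$ with $Q^\epsilon(z,\partial D)=0$. The function $Q^{r-\epsilon}g$ is continuous $Q^\epsilon(z,\cdot)$-almost everywhere. By the Feller property and the portmanteau theorem, $Q^rg$ is continuous at $z$. Thus $Q$ is strong Feller.

A uniformly elliptic diffusion with bounded coefficients stays, with positive probability, in any tube around a given continuous path from its starting point \cite[Section I.8]{Bass}. The interior of $D$ is connected and dense in $D$, and it carries $\nu$. Hence $\nu$ has full support.

Suppose that \eqref{eq:uac} fails. Then there are sets $B_k$ with $\nu(B_k)\le2^{-k}$ and $\inf_k\sup_zQ^r(z,B_k)>0$. The sets $B_k'=\bigcup_{j\ge k}B_j$ decrease to a $\nu$-null set $B'$. The function $Q^r1_{B'}$ is continuous and has $\nu$-integral zero, so it vanishes. By Dini's theorem, $Q^r1_{B'_k}\to0$ uniformly on the compact set $D$. This is a contradiction. \qed

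\subsection{Proof of Lemma~\ref{lem:heat}}
Let $x=(n,z)$, fix an integer $k>b$, and put $C=1\vee\max_{j\le n+k}C_j$. Condition on the Poisson points $T_1<T_2<\cdots$ of Section~\ref{sec:constr}, and let $T=T_k\wedge1$. These points cut $[0,T]$ into at most $k$ intervals, one of which has length at least $T/k$. At its start, $N\le n+k$ and the conditional mean of $V(Z)$ is at most $C^kV(z)$. At its end, the conditional law of $(N,Z)$ is at most $C^{k+1}V(z)(k/T)^b\eta$. All later operations preserve $\eta$, so this bound still holds at time $1$. Finally, $\EE T^{-b}<\infty$, because $T_k$ has a gamma distribution with shape $k>b$. \qed

\section{Concluding remarks}\label{sec:end}

Under the hypotheses of \cite{PSBS}, the worst-case exponential rate is now known exactly for reversible environments. For general ones it is known up to a factor depending on $\alpha\ge1.01$. The example forcing the order $\gamma^2$ is a jump model which is not multiplicative, and we have not shown that this order is necessary within the multiplicative class. For unbounded environments we assumed exponential mixing in $L^2(\nu)$. Non-reversible environments which are exponentially ergodic only in a weighted total variation norm are not covered. Sharp rates also remain to be found when the environment itself mixes subgeometrically.

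\end{document}
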